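# The Size of Value Preserving State-Action Abstractions in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state abstraction paired with options can represent near-optimal behavior. We determine how large such a pair must be if it is fixed before the reward is known. Consider finite linear MDPs of dimension $d$, with the number of actions, the discount and a small target loss held fixed, and with loss measured from a given start distribution. The worst-case tradeoff between the number $N$ of abstract states and the number $K$ of options per abstract state is $(1+\ln N)(1+\ln K)=\tilde\Theta(d)$. State abstraction alone and options alone each require size $\exp(\Omega(d))$, while the right size for their combination is $\exp(\tilde\Theta(\sqrt d))$. The upper bound extends to tasks with approximately linear optimal $Q$-functions, with a polylogarithmic dependence on coverability in the exponent. For random tasks, and in expectation, the options can be pieces of the optimal policies of previously seen tasks. If loss is instead measured at every start state, size $\exp(\Omega(d))$ is unavoidable.

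## 1 Introduction

An agent can simplify a decision problem by grouping states, or by restricting itself to a few extended behaviors. Abel et al. (2020) joined these ideas through $\phi$-relative options, each of which runs inside one abstract state. They gave conditions under which the resulting pair represents a near-optimal policy.

Those conditions say when a pair is good, but not whether a good pair can be small. For one task the question is empty, since one abstract state and the single option $\pi^*$ suffice. It has content when one pair must serve many tasks, as in the multitask experiments of that paper. We therefore ask:

*How many abstract states and options are needed to preserve value across a family of tasks, and how much is gained by combining the two kinds of abstraction?*

We answer this question for linear MDPs of dimension $d$, with loss measured from a start distribution. Fix the number of actions, the discount and a small target loss. A net argument gives $\exp(O(d))$ abstract states with primitive actions, or one abstract state with $\exp(O(d))$ options. Both bounds are optimal. One might then expect a combined abstraction merely to divide $d$ bits between its two parts, so that $\ln N+\ln K\approx d$. Instead, up to logarithmic factors, the law is

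$$\ln N\cdot\ln K\approx d .$$

Theorem 1 proves the upper bound along the whole curve, with no assumption on the norms of the features. Theorem 2 proves the matching lower bound. Theorem 3 shows that $\exp(\tilde O(\sqrt d))$ random solved tasks supply enough options for a new task from the same distribution, in expectation. Theorem 4 shows that the gain disappears if value must be preserved at every individual start state.

### 1.1 Related Work

**State abstraction.** Li et al. (2006) and Abel et al. (2016) bound the loss caused by merging states with similar values or models. Applied to a $d$-dimensional family of tasks, such criteria can produce exponentially many abstract states.

**Action abstraction.** Options are due to Sutton et al. (1999). Hauskrecht et al. (1998), Parr (1998) and Wen et al. (2020) build reusable options by covering the possible exit values of a region. Barreto et al. (2017) bound transfer loss by the distance to the nearest solved task. Covers of either kind are in general exponential in the dimension.

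**State-action abstraction.** We use the formalism of Abel et al. (2020). Cipollone et al. (2025) learn $\phi$-relative options that realize a given abstract model. Guan et al. (2026) and Rosas (2026) adapt abstractions to a task. We know of no earlier bound subexponential in $d$ for all linear MDPs.

**Low-rank matrices.** A pair can be read as a two-message protocol: the state announces its abstract state, and the task replies with an option. Square roots of rank are familiar in communication complexity. Lovett (2016) and Rothvoss (2014) give many-round protocols of cost $O(\sqrt d\log d)$ for Boolean matrices of exact rank $d$. Barak et al. (2017) find one large, nearly rank-one submatrix of a real low-rank matrix. Gál and Syed (2021) bound communication in terms of approximate rank, and Andoni et al. (2023) estimate inner products in symmetric norms.

Our setting needs real entries, two messages, a guarantee for every column, and polylogarithmic dependence on the inverse failure probability. The last requirement arises because a policy can steer toward the rare states on which the abstraction is wrong. Lemma 4 meets all four. Its proof uses Gaussian observations to decompose a measure, an idea from Eldan (2018, 2020), together with Pisier's K-convexity estimate.

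## 2 State-Action Abstractions for Many Tasks

Fix finite sets $\mathcal S$ and $\mathcal A$, a transition function $T$, and $\gamma\in[0,1)$. A *task* is a reward function $R:\mathcal S\times\mathcal A\to[0,1]$. Let $\mathcal R$ be a possibly infinite family of tasks, and let $\mathrm{VMax}=1/(1-\gamma)$. The letter $c$ denotes an absolute constant that may change between occurrences.

**Definition 1** ($(N,K)$-Pair): *A state abstraction $\phi$ is a partition of $\mathcal S$ into abstract states. A $\phi$-relative option initiates in one abstract state, follows a Markov policy, and terminates on leaving that abstract state. An $(N,K)$-pair $(\phi,\mathcal O_\phi)$ has at most $N$ abstract states, each with between $1$ and $K$ options.*

Choosing one option in each abstract state gives a Markov policy in the ground MDP. Following Abel et al. (2020), we write $\Pi^\Downarrow_{\mathcal O_\phi}$ for the set of these policies.

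**Definition 2** (Value Loss): *For a nonempty set $\mathcal D$ of start distributions,*

$$L_R(\phi,\mathcal O_\phi)=\min_{\pi\in\Pi^\Downarrow_{\mathcal O_\phi}}\ \sup_{\nu\in\mathcal D}\ \mathbb E_{s\sim\nu}\big[V_R^*(s)-V_R^\pi(s)\big],\qquad L_{\mathcal R}=\sup_{R\in\mathcal R}L_R .$$

The loss of Abel et al. (2020) is the case in which $\mathcal D$ contains every point mass.

**Definition 3** ($(d,\zeta)$-Linear Family): *Let $0\le\zeta\le\mathrm{VMax}$. The family $\mathcal R$ is $(d,\zeta)$-linear if there are features $\psi(s,a)\in\mathbb R^d$ and vectors $\theta_R$ with $|Q_R^*(s,a)-\langle\psi(s,a),\theta_R\rangle|\le\zeta$ for all $s,a,R$.*

**Definition 4** (Coverability, after Xie et al. (2023)): *Let $\mu^\pi_\nu(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=s\mid s_0\sim\nu,\pi)$. The coverability is $C=\sum_s\sup_{\pi,\,\nu\in\mathcal D}\mu^\pi_\nu(s)$.*

A *linear MDP* of dimension $d$ (Jin et al., 2020) is one in which each $T(s'\mid\cdot,\cdot)$ and each task is a linear function of $\psi(s,a)\in\mathbb R^d$. We impose no norm bounds.

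**Remark 1.** *In a linear MDP the tasks form a $(d,0)$-linear family. If $\mathcal D$ consists of any one distribution $\nu_0$ together with all the distributions $T(\cdot\mid s,a)$, then $C\le d+1$.*

For this $\mathcal D$, the loss $L_R$ bounds both the loss from $\nu_0$ and $\|Q_R^*-Q_R^\pi\|_\infty$, for the same policy $\pi$.

## 3 Analysis

All proofs are in Appendix A. In the first result, the parameter $b$ selects a point on the tradeoff curve.

**Theorem 1.** *(Main Result) Let $\mathcal R$ be $(d,\zeta)$-linear, with coverability $C$. Let $\varepsilon\in(0,1)$ and $\Lambda=\ln\frac{2dC|\mathcal A|}{\varepsilon(1-\gamma)}$. For every $b\ge1$ there is an $(N,K)$-pair with*

$$\ln N\le c|\mathcal A|\,(b+\Lambda),\qquad \ln K\le c|\mathcal A|\left(\frac db\cdot\frac{\Lambda^5}{\varepsilon^3(1-\gamma)^3}+\Lambda\right),\tag{1}$$

$$L_{\mathcal R}(\phi,\mathcal O_\phi)\le\varepsilon\,\mathrm{VMax}+\frac{2\zeta}{1-\gamma}.\tag{2}$$

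In the setting of Remark 1, these bounds do not depend on $|\mathcal S|$. For fixed $|\mathcal A|$, $\varepsilon$ and $\gamma$, the choice $b=\lceil\sqrt{d\Lambda^5}\rceil$ gives

$$NK\le\exp\big(O(\sqrt d\,\log^{5/2}d)\big).$$

The next result shows that the dependence on $d$ in the exponent is optimal up to logarithms.

**Theorem 2.** *Suppose that $(1+\ln N)(1+\ln K)\le d/256$. For every $\gamma$ there is a two-action linear MDP of dimension at most $d$, with one start distribution, in which every $(N,K)$-pair has $L_{\mathcal R}\ge\mathrm{VMax}/4$. The family $\mathcal R$ is finite, and the bound holds even for the average of $L_R$ over $\mathcal R$.*

Taking $N=1$ shows that options alone need $K=\exp(\Omega(d))$. Taking $K=2$ shows that a state abstraction with primitive actions needs $N=\exp(\Omega(d))$. Any combination needs $\max(N,K)\ge\exp(\sqrt d/16-1)$.

Depth does not avoid this bound. In the hierarchies of Abel et al. (2020), each top-level option induces a Markov policy on the ground states below it, so the top level is itself a pair.

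### 3.1 Seen and Unseen Tasks

Abel et al. (2020) build options from seen goals and test them on unseen goals. The next result says how many seen tasks such a procedure needs when the family is linear.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\phi$ be the state abstraction constructed there, and let $\bar K$ be the upper bound on $K$ given by (1). Draw $R_1,\dots,R_m,R$ independently from any distribution on $\mathcal R$. Let $\mathcal O_\phi$ consist of the restrictions of optimal policies for $R_1,\dots,R_m$ to the abstract states. If $m\ge C\bar K/(\varepsilon(1-\gamma))$, then*

$$\mathbb E\,L_R(\phi,\mathcal O_\phi)\le2\varepsilon\,\mathrm{VMax}+\frac{4\zeta}{1-\gamma}.$$

In the setting of Remark 1, with $|\mathcal A|,\varepsilon,\gamma$ fixed, $\exp(\tilde O(\sqrt d))$ solved tasks and as many abstract states therefore suffice. The abstraction $\phi$ does not depend on the task distribution. By Theorem 2, reusing the solved policies whole can require $\exp(\Omega(d))$ tasks.

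### 3.2 Loss at Every Start State

Some restriction on start distributions is necessary for a subexponential bound.

**Theorem 4.** *For every $d$ and $\gamma$ there is a two-action linear MDP of dimension $d+2$ with the following property. If $\mathcal D$ contains every point mass, then every $(N,K)$-pair with $L_{\mathcal R}<1/4$ has $NK\ge\frac12e^{d/16}$.*

The obstruction concerns only the first action. By Remark 1, the pair of Theorem 1 still controls $Q_R^*-Q_R^\pi$ at every state and action.

## 4 Discussion

In short: in linear MDPs, the bits spent on abstract states and the bits spent on options multiply. The combination is therefore superpolynomially smaller, in the worst case, than either kind of abstraction alone.

The results concern representation. We count abstract states and options, and make no claim about the cost of constructing the pair or learning an abstract policy. The upper bound is asymptotic in $d$, and we have not shown that its dependence on $|\mathcal A|$, $\varepsilon$ and $\gamma$ is optimal.

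## A Proofs

*Proof of Remark 1.* The Bellman equation writes $Q_R^*$ as a linear combination of $R$ and the functions $T(s'\mid\cdot,\cdot)$, so $Q_R^*$ is linear in $\psi$.

The rows $T(\cdot\mid s,a)$ span a space of dimension $r\le d$. Choose rows $T_1,\dots,T_r$ of largest absolute determinant in that space. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, and is thus at most $\sum_iT_i$ pointwise. Each $\mu^\pi_\nu$ is a mixture of $\nu_0$ and rows. Hence $\mu_\nu^\pi\le\nu_0+\sum_iT_i$, and $C\le d+1$. □

.....

### A.1 Decomposing a Bounded Low-Rank Matrix

We prove Theorem 1 through four lemmas. An abstract state will record noisy observations of a state's features. Lemmas 1–3 show that, given these observations, a short list of functions approximates every task. Lemma 4 turns the observations into a deterministic partition.

| Symbol | Meaning |
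|---|---|
| $U$ | An origin-symmetric convex body in $\mathbb R^d$, containing the feature vectors. |
| $W$ | Its polar $\{w:\langle u,w\rangle\le1\text{ for all }u\in U\}$, containing the task vectors. |
| $\lVert v\rVert$ | The norm $\max_{u\in U}\langle u,v\rangle$, whose unit ball is $W$. |
| $g,\ p$ | A standard Gaussian vector in $\mathbb R^d$, and its density. |
| $\omega(B)$ | The Gaussian width $\mathbb E\max_{x\in B}\langle x,g\rangle$. |
| $D$ | The integer $\lceil\log_2(2d)\rceil$. |

Table 1: Notation for Appendix A.1.

We use three published facts.

**(F1)** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3.) There is an invertible matrix $E$ with $\omega(EU)\,\omega(E^{-\top}W)\le c\,d\ln(2d)$.

**(F2)** (Vitale, 1996.) For compact $B$, we have $\int\max_{x\in B}p(y-x)\,dy\le e^{\omega(B)}$.

**(F3)** (John's theorem; see Pisier, 1989.) There is an invertible $E$ such that $EU$ lies in the Euclidean ball of radius $\sqrt d$ and $E^{-\top}W$ lies in the Euclidean unit ball.

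Fact (F2) gives $I(X;X+g)\le\omega(B)$ for any random $X\in B$ independent of $g$. Indeed, the mutual information is at most $\mathbb E\ln\big(p(g)/q(X+g)\big)$ for any density $q$, and we may take $q(y)$ proportional to $\max_{x\in B}p(y-x)$.

The first lemma is a form of Pisier's K-convexity estimate. We include the standard argument.

**Lemma 1.** *Let $f:\mathbb R^d\to U$ and $h:\mathbb R^d\to W$ be measurable, and let $\xi$ be an independent copy of $g$. Put $k(\rho)=\mathbb E\langle f(\rho g+\sqrt{1-\rho^2}\,\xi),h(g)\rangle$. Then $|k(\rho)-k(0)|\le8D\rho$ for $\rho\in[0,1]$.*

*Proof.* We have $|k|\le1$ on $[-1,1]$, which settles the case $\rho\ge1/4$.

Expanding in orthonormal Hermite polynomials gives $k(\rho)=\sum_jk_j\rho^j$, where $k_j=\sum_{|\alpha|=j}\langle\hat f_\alpha,\hat h_\alpha\rangle$. Replacing $f,h$ by $Ef,E^{-\top}h$ leaves each $k_j$ unchanged. So (F3), Cauchy–Schwarz and Parseval give $\sum_j|k_j|\le\sqrt d$.

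Let $P$ be the truncation of the series at degree $D$. For $|\rho|\le1/2$,

$$|k(\rho)-P(\rho)|\le\sqrt d\,|\rho|^{D+1}\le|\rho| .$$

Thus $|P|\le2$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials gives $|P'(\rho)|\le2D/\sqrt{1/4-\rho^2}\le5D$ for $|\rho|\le1/4$. Hence $|k(\rho)-k(0)|\le(5D+1)\rho$ on $[0,1/4]$. □

.....

The second lemma is the central step. It bounds packings of $W$ with respect to a convex function whose gradient has been smoothed by Gaussian noise.

**Lemma 2.** *Let $\lambda\ge1$ and $\eta\in(0,1/2]$. Let $\Gamma:\mathbb R^d\to[0,\infty)$ be even, convex and twice continuously differentiable, with $\Gamma(0)=0$. Suppose that*

*(i) $\nabla\Gamma(v)=\mathbb E f(\lambda v+g)$ for a measurable $f:\mathbb R^d\to U$;*

*(ii) $x^\top\nabla^2\Gamma(v)\,x\le\lambda\|x\|^2$ for all $v,x$.*

*If $P\subset W$ is finite and $\Gamma((w-w')/2)>\eta$ for all distinct $w,w'\in P$, then*

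$$\ln|P|\le B_0:=2\ln2+c\,D\,(\lambda/\eta)^{3/2}\sqrt{\ln(6/\eta)}\;\omega(W).\tag{3}$$

*Proof.* We show that a random element of $P$ can be identified from observations that carry little information. Set

$$\rho=\frac{\eta}{96D},\qquad\alpha=\frac{\eta}{12\lambda},\qquad J=\Big\lceil\frac{\ln(6/\eta)}{\alpha}\Big\rceil .$$

Let $w$ be uniform on $P$. For $t=1,\dots,J$, let $Z_t=\lambda w+\rho g_t$ with independent standard Gaussians $g_t$. Define estimates by a Frank–Wolfe style recursion:

$$\bar w_t=\mathbb E[w\mid Z_1,\dots,Z_t],\qquad x_0=0,\qquad x_{t+1}=(1-\alpha)x_t+\alpha\bar w_{t+1}.$$

All of these vectors lie in $W$.

*(The gradient is nearly orthogonal to the estimation error.)* Let $\xi$ be another independent standard Gaussian. Then

$$\lambda(w-x_t)+\rho g_{t+1}+\sqrt{1-\rho^2}\,\xi=Z_{t+1}-\lambda x_t+\sqrt{1-\rho^2}\,\xi .$$

The right side is a function of $(Z_1,\dots,Z_{t+1},\xi)$. Given these variables, $w-\bar w_{t+1}$ has mean zero. Therefore

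$$\mathbb E\big\langle f\big(\lambda(w-x_t)+\rho g_{t+1}+\sqrt{1-\rho^2}\,\xi\big),\ w-\bar w_{t+1}\big\rangle=0.\tag{4}$$

Now condition on $(w,Z_1,\dots,Z_t)$. The vector $(w-\bar w_{t+1})/2$ is a $W$-valued function of $g_{t+1}$. Apply Lemma 1 to this function and to $f(\lambda(w-x_t)+\cdot)$. By (4), $k(\rho)$ averages to zero over the conditioning. By (i), $k(0)$ averages to $\frac12\mathbb E\langle\nabla\Gamma(w-x_t),w-\bar w_{t+1}\rangle$. Hence

$$\big|\mathbb E\langle\nabla\Gamma(w-x_t),\,w-\bar w_{t+1}\rangle\big|\le16D\rho=\eta/6.\tag{5}$$

*(Descent.)* Let $e_t=\mathbb E\,\Gamma(w-x_t)$. By (ii) and $\|\bar w_{t+1}-x_t\|\le2$,

$$\Gamma(w-x_{t+1})\le\Gamma(w-x_t)-\alpha\langle\nabla\Gamma(w-x_t),\bar w_{t+1}-x_t\rangle+2\lambda\alpha^2 .$$

Write $\bar w_{t+1}-x_t=(w-x_t)-(w-\bar w_{t+1})$. Convexity and $\Gamma(0)=0$ give $\langle\nabla\Gamma(v),v\rangle\ge\Gamma(v)$. With (5), this yields

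$$e_{t+1}\le(1-\alpha)e_t+\alpha\eta/3 .$$

Since $\nabla\Gamma$ takes values in $U$, we have $e_0\le1$. So $e_J\le e^{-\alpha J}+\eta/3\le\eta/2$.

*(Decoding.)* By Markov's inequality, $\Gamma(w-x_J)\le\eta$ with probability at least $1/2$. At most one element of $P$ can satisfy this inequality, because

$$\Gamma\big((w-w')/2\big)\le\tfrac12\Gamma(w-x_J)+\tfrac12\Gamma(w'-x_J).$$

Fano's inequality now gives $\ln|P|\le2\ln2+2I(w;Z_1,\dots,Z_J)$.

The statistic $\sum_tZ_t/(\rho\sqrt J)$ is sufficient for $w$, and has the form $(\lambda\sqrt J/\rho)w+g$. By (F2), the information is at most $(\lambda\sqrt J/\rho)\,\omega(W)$. Substituting $\rho$ and $J$ gives (3). □

.....

**Lemma 3.** *Let $\eta,\delta\in(0,1/2]$, $\lambda=\ln(1/\delta)/\eta$ and $n=\lceil\log_2(1/\delta)\rceil$. Let $u$ be a finitely supported random element of $U$, and let $W_0\subset W$ be finite and nonempty. Put $Y=(Y_1,\dots,Y_n)$, where $Y_t=u+g_t$ with independent standard Gaussian noise. For every value $y$ of $Y$ there is a list of at most $6ne^{B_0}/\eta$ affine functions, containing a member $\ell_{y,w}$ for each $w\in W_0$, such that*

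$$\mathbb P\big(|\ell_{Y,w}(u)-\langle u,w\rangle|>7\eta\big)\le3\delta\qquad\text{for every }w\in W_0 .$$

*Proof.* Let $\mu_t$ be the conditional law of $u$ given $Y_1,\dots,Y_t$. At stage $t$, condition on $Y_1,\dots,Y_{t-1}$ and define

$$F_t(y)=\ln\sum_{u'}\mu_{t-1}(u')\,e^{\langle u',y\rangle-\langle u',u'\rangle/2}.$$

This function is convex. Its gradient is the mean, and its Hessian the covariance, of a distribution on $U$. By Bayes' rule,

$$F_t(Y_t+v)-F_t(Y_t)=\ln\mathbb E_{u\sim\mu_t}e^{\langle u,v\rangle}.\tag{6}$$

With the expectation taken over $Y_t=u+g_t$ and $u\sim\mu_{t-1}$, let

$$\Gamma_t(v)=\frac1{2\lambda}\,\mathbb E\big[F_t(Y_t+\lambda v)+F_t(Y_t-\lambda v)-2F_t(Y_t)\big].$$

This function is even, convex, nonnegative and zero at the origin. It satisfies (ii) because $x^\top\nabla^2F_t\,x\le\|x\|^2$. By the symmetry of $g_t$, it satisfies (i) with

$$f(x)=\tfrac12\,\mathbb E_{u\sim\mu_{t-1}}\big[\nabla F_t(u+x)-\nabla F_t(u-x)\big]\in U .$$

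Scan $W_0$ in a fixed order to select a maximal subset $P_t$ that is separated as in Lemma 2. Then $|P_t|\le e^{B_0}$. By maximality, each $w\in W_0$ has a first $w_t\in P_t$ such that $v_t=(w-w_t)/2$ satisfies $\Gamma_t(v_t)\le\eta$. These choices are measurable functions of $Y_1,\dots,Y_{t-1}$.

Fix $w$, and put $m_t^\pm=\ln\mathbb E_{u\sim\mu_t}e^{\pm\lambda\langle u,v_t\rangle}$. By (6), the sum $m_t^++m_t^-$ is nonnegative and has conditional mean at most $2\lambda\eta$. Call stage $t$ *good* if this sum is at most $4\lambda\eta$. Each stage is good with conditional probability at least $1/2$. So the probability that no stage is good is at most $2^{-n}\le\delta$.

The event that $t$ is the first good stage is determined by $Y_1,\dots,Y_t$. Given these observations, $u$ has law $\mu_t$. The exponential Markov inequality shows that, except with conditional probability $2e^{-\lambda\eta}=2\delta$,

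$$-m_t^-/\lambda-\eta\ \le\ \langle u,v_t\rangle\ \le\ m_t^+/\lambda+\eta .$$

This interval has length at most $6\eta$, and its midpoint $\kappa$ lies in $[-1,1]$. When $\langle u,v_t\rangle$ is in the interval, $\langle u,w\rangle$ is within $6\eta$ of $\langle u,w_t\rangle+2\kappa$.

Let $\ell_{Y,w}$ be the last function, with $2\kappa$ rounded to the nearest multiple of $\eta$. If no stage is good, use $\langle\cdot,w_1\rangle$. For fixed $Y$, as $w$ varies, there are at most $ne^{B_0}$ linear parts and $6/\eta$ constants. □

.....

**Lemma 4.** *Let $G$ be a matrix of rank at most $d$, with entries in $[-1,1]$, finitely many rows and any set of columns. Let $\mu$ be a distribution on its rows. Let $\eta,\delta\in(0,1/2]$, $b\ge1$ and $\Lambda_0=\ln(d/(\eta\delta))$. The rows can be partitioned into at most $N_0$ cells, each carrying a list of at most $K_0$ real functions on that cell, where*

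$$\ln N_0\le b+c\Lambda_0,\qquad\ln K_0\le c\,\frac{d\,\Lambda_0^5}{b\,\eta^3}+c\Lambda_0,$$

*with the following property. For every column, some choice of one function per cell approximates that column within $\eta$, outside a set of rows of $\mu$-mass at most $\delta$.*

*Proof.* We obtain error $8\eta$ and mass $5\delta$. Rescaling the parameters then changes only $c$. The bounds increase with $d$ and rank zero is trivial, so assume that the rank is $d$.

Write $G(x,j)=\langle u_x,w_j\rangle$, where the $u_x$ span $\mathbb R^d$. Let $U$ be the convex hull of the points $\pm u_x$. Then every $w_j$ lies in $W$. Let $n$ and $\lambda$ be as in Lemma 3. By (F1) and scaling, we may choose the factorization so that

$$\omega(U)=b/n,\qquad\omega(W)\le c\,n\,d\ln(2d)/b .$$

Equation (3) then gives $B_0\le2\ln2+c\,d\Lambda_0^5/(b\eta^3)$.

Let $W_0\subset W$ be an $\eta$-net of $W$ in the norm $\|\cdot\|$, with $|W_0|\le(3/\eta)^d$. Apply Lemma 3 to $u_x$ with $x\sim\mu$. Its lists have the required size. It remains to replace $Y$ by a deterministic cell. We use rejection sampling, as in Harsha et al. (2010), and then fix the randomness, in the spirit of Newman (1991).

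*(Groups.)* Let $\theta=\delta^2/(1+d\ln(3/\eta))$. Each row of mass above $\theta$ gets its own cell, whose list is an $\eta$-grid of constants in $[-1,1]$. These rows are always approximated. Divide the remaining rows into at most $1/\theta+1$ groups, each of mass at most $2\theta$.

*(Cells.)* For $y=(y_1,\dots,y_n)$, define

$$p_x(y)=\prod_tp(y_t-u_x),\qquad\bar p(y)=\prod_t\max_{u\in U}p(y_t-u),\qquad Z=\int\bar p .$$

By (F2), $Z\le e^b$. Each group independently draws $M=\lceil Z\ln(1/\delta)\rceil$ independent candidates from the density $\bar p/Z$. Each row $x$ scans its group's candidates and accepts a candidate $y$ with probability $p_x(y)/\bar p(y)$, using fresh randomness.

The cell of $x$ consists of the rows in its group with the same first accepted candidate $y$. That cell carries the list that Lemma 3 assigns to $y$. Rows that accept nothing form one further cell per group, carrying the zero function. The number of cells is at most $1/\theta+(1/\theta+1)(M+1)$, as required.

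*(Fixing the randomness.)* Each trial succeeds with probability $1/Z$. So a row accepts nothing with probability at most $\delta$, and conditional on acceptance its candidate has density $p_x$.

Fix $w\in W_0$. Say that a grouped row $x$ *fails* if it accepts nothing, or if its candidate $y$ has $|\ell_{y,w}(u_x)-\langle u_x,w\rangle|>7\eta$. By Lemma 3, the expected mass of failing rows is at most $4\delta$.

The groups contribute independently, and their squared masses sum to at most $2\theta$. By Hoeffding's inequality, the failing mass exceeds $5\delta$ with probability at most $e^{-\delta^2/\theta}<1/|W_0|$. Some outcome therefore works for every $w\in W_0$. Replacing $w_j$ by its nearest net point adds at most $\eta$ to the error. □

### A.2 Upper Bounds

*Proof of Theorem 1.* Let $\mu(s)=C^{-1}\sup_{\pi,\nu\in\mathcal D}\mu_\nu^\pi(s)$. This is a distribution, and $\mu^\pi_\nu\le C\mu$ for every $\pi$ and every $\nu\in\mathcal D$.

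Suppose that a policy $\pi$ has $V_R^*(s)-Q_R^*(s,\pi(s))\le\Delta'$ outside a set $X$ of states. This gap is always at most $\mathrm{VMax}$. The performance difference identity (Kakade and Langford, 2002) then gives, for every $\nu\in\mathcal D$,

$$\mathbb E_\nu[V_R^*-V_R^\pi]=\frac{\mathbb E_{s\sim\mu_\nu^\pi}[V_R^*(s)-Q_R^*(s,\pi(s))]}{1-\gamma}\le\frac{\Delta'+C\mu(X)\,\mathrm{VMax}}{1-\gamma}.\tag{7}$$

Set

$$\eta=\frac{\varepsilon(1-\gamma)}{16},\qquad\delta=\frac{\varepsilon(1-\gamma)}{4C|\mathcal A|},\qquad\Delta=2\eta\,\mathrm{VMax}+\zeta .$$

For each action $a$, apply Lemma 4 to $G_a(s,R)=\langle\psi(s,a),\theta_R\rangle/(2\,\mathrm{VMax})$. Its entries lie in $[-1,1]$, and $\Lambda_0\le c\Lambda$.

Let $\phi$ be the common refinement of the $|\mathcal A|$ partitions. A *label* for an abstract state $z$ selects, for each action, one function from the list of the cell containing $z$. After multiplication by $2\,\mathrm{VMax}$, a label is a function $\hat Q$ on $z\times\mathcal A$. Give $z$ one option per label, which acts greedily with respect to that $\hat Q$. There are at most $N_0^{|\mathcal A|}$ abstract states, each with at most $K_0^{|\mathcal A|}$ labels. This proves (1).

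By Lemma 4 and a union bound over actions, every task $R$ has an assignment of labels to abstract states for which

$$X_R=\{s:\max_a|\hat Q(s,a)-Q_R^*(s,a)|>\Delta\}\quad\text{satisfies}\quad\mu(X_R)\le|\mathcal A|\delta.\tag{8}$$

The corresponding options have gap at most $2\Delta$ outside $X_R$. By (7), their loss is at most

$$\frac\varepsilon4\,\mathrm{VMax}+\frac{2\zeta}{1-\gamma}+\frac\varepsilon4\,\mathrm{VMax},$$

which proves (2). □

.....

*Proof of Theorem 3.* Give each task the first label assignment, in a fixed order, that satisfies (8). This choice is measurable because $Q_R^*$ is continuous in $R$.

In abstract state $z$, let $j(z)$ be the first index for which $R_{j(z)}$ and $R$ have the same label at $z$. Use the restriction of the optimal policy of $R_{j(z)}$ there. If no such index exists, use any option.

Let $X$ contain each state $s$ for which, with $z=\phi(s)$, either $j(z)$ does not exist or $s\in X_R\cup X_{R_{j(z)}}$. Outside $X$, the two optimal $Q$-functions are within $2\Delta$ of each other. So the chosen action has gap at most $4\Delta$ for $R$.

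If the labels at $z$ have probabilities $r_1,r_2,\dots$, then $j(z)$ fails to exist with probability $\sum_ir_i(1-r_i)^m\le\bar K/m$.

Given the label of $R$ at $z$ and the existence of $j(z)$, the task $R_{j(z)}$ has the law of a random task conditioned on that label. Hence

$$\mathbb E\big[\mu(z\cap X_{R_{j(z)}})\,\mathbb 1\{j(z)\text{ exists}\}\big]\le\mathbb E\,\mu(z\cap X_R).$$

Summing over $z$ gives $\mathbb E\,\mu(X)\le\bar K/m+2|\mathcal A|\delta$. By (7), the expected loss is at most

$$\frac\varepsilon2\,\mathrm{VMax}+\frac{4\zeta}{1-\gamma}+\varepsilon\,\mathrm{VMax}+\frac\varepsilon2\,\mathrm{VMax}.$$

□

### A.3 Lower Bounds

*Proof of Theorem 2.* The construction is an indexing problem of the kind used in round elimination (Miltersen et al., 1998). Let

$$r=\lfloor8\ln N\rfloor+1,\qquad q=\lfloor32\ln K\rfloor+1,$$

so that $rq+1\le d$. Take $\mathcal S=[q]^r$ and $\mathcal A=\{\pm1\}$. The start distribution and every next-state distribution are uniform. For $i\in[r]$ and $\sigma\in\{\pm1\}^q$, define the task

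$$R_{i,\sigma}(s,a)=\tfrac12(1+a\,\sigma_{s_i}).$$

The constant $1$ and the $rq$ features $a\,\mathbb 1\{s_i=j\}$ make this a linear MDP. Every task has $V^*=\mathrm{VMax}$. A Markov policy with mean action $\bar a(s)$ has loss

$$\tfrac12\,\mathrm{VMax}\,\big(1-\mathbb E_s[\sigma_{s_i}\bar a(s)]\big).\tag{9}$$

Fix a pair, an index $i$ and an abstract state $z$. For each option $o$ of $z$, with mean action $\bar a_o$, let

$$\beta_{o,j}=\mathbb E\big[\bar a_o(s)\,\mathbb 1\{s_i=j\}\mid s\in z\big],\qquad P_j=\mathbb P(s_i=j\mid s\in z).$$

Then $|\beta_{o,j}|\le P_j$. The largest conditional correlation available in $z$ is $\max_o\sum_j\sigma_j\beta_{o,j}$.

Clip every $\beta_{o,j}$ to $[-1/q,1/q]$. This changes each sum by at most $\tau_{i,z}=\sum_j(P_j-1/q)_+$, which is the total variation distance from $P$ to the uniform distribution. The clipped vectors have Euclidean norm at most $q^{-1/2}$. The maximal inequality for Rademacher sums therefore gives

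$$\mathbb E_\sigma\max_o\sum_j\sigma_j\beta_{o,j}\le\sqrt{\frac{2\ln K}{q}}+\tau_{i,z}\le\frac14+\tau_{i,z}.$$

The coordinates of $s$ are independent, so $\sum_iI(s_i;\phi(s))\le I(s;\phi(s))\le\ln N$. For uniform $i$ and $z=\phi(s)$, the inequalities of Pinsker and Jensen give

$$\mathbb E_{i,z}\,\tau_{i,z}\le\sqrt{\frac{\ln N}{2r}}\le\frac14 .$$

The best correlation in (9) thus averages at most $1/2$ over the tasks. The average loss is at least $\mathrm{VMax}/4$. □

.....

*Proof of Theorem 4.* We use the usual concentration argument for the deterministic gap-Hamming problem. The states are $\{\pm1\}^d$ and an absorbing state with zero reward. Both actions $a=\pm1$ lead to the absorbing state. For $w\in\{\pm1\}^d$, define

$$R_w(s,a)=\tfrac12\big(1+a\langle s,w\rangle/d\big)$$

on the cube. The features $as_1,\dots,as_d$ (zero off the cube), with the indicators of the cube and the absorbing state, make this a linear MDP.

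Suppose that $L_{\mathcal R}<1/4$, and fix a best abstract policy for each task. Some abstract state contains at least a $1/N$ fraction of the cube. One of its options is chosen by a set $H$ containing at least a $1/K$ fraction of the tasks. For some sign $a$, that option plays $a$ with probability at least $1/2$ on a set $B$ containing at least a $1/(2N)$ fraction of the cube.

For $s\in B$ and $w\in H$ we must have $a\langle s,w\rangle>-d/2$, since otherwise the loss at $s$ is at least $1/4$. So the sets $B$ and $-aH$ are at Hamming distance more than $d/4$.

Let $t$ be the mean Hamming distance from a uniform point of the cube to $B$. McDiarmid's inequality bounds the densities of $B$ and $-aH$ by $e^{-2t^2/d}$ and $e^{-2(d/4-t)_+^2/d}$, respectively. Their product is at most $e^{-d/16}$. Hence $1/(2NK)\le e^{-d/16}$. □
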